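\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}^{\ast}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Rate and Shape of Robust Identified Sets\\ in Discrete Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chesher, Rosen and Zhang characterize sharp identified sets in panel models whose fixed effects and initial conditions may depend in any way on covariates and time-varying errors. With discrete outcomes their characterization is a system of inequalities of size doubly exponential in the number of periods, $T$. This paper solves that system, up to an error of order $1/T$, for static and dynamic binary, ordered and multiple discrete choice models. With a known error distribution and a $d$-dimensional fixed effect, the sharp set is the true parameter plus $d(\log T)/T$ times an explicit convex body. In the static binary model the sharp set is also found, to first order, when the joint distribution of the errors is unrestricted. It shrinks at the same rate, although the outer set previously proposed for this case can be the whole parameter space at every $T$.
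\end{abstract}

\section{Introduction}

This paper studies panel models in which discrete outcomes $Y$ are determined by covariates $Z$, time-varying errors $U$, and unit-specific latent variables $V$, which are fixed effects and initial conditions. The models require $U$ to be independent of $Z$. They say nothing about the distribution of $V$ or its relation to $U$ and $Z$.

Theorem 1 and Corollary 1 of Chesher, Rosen and Zhang (2024), henceforth CRZ, characterize the sharp identified set in such models. The characterization is implicit. With $T$ periods and $J+1$ possible outcomes there is an inequality for each covariate history and each of $2^{(J+1)^T}$ sets of outcome paths. It does not reveal which parameter values survive, or whether the set becomes small as $T$ grows. The inequalities also involve the distribution of $U$. When that is unknown CRZ give bounds which do not involve it, and show them to be sharp in the two period binary model.

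Here the inequalities are solved. The simplest case shows the form of the answer.

\begin{example}\label{ex}
Let $Y_t=1[Z_t\beta+C+U_t\geq0]$, where $U_1,\dots,U_T$ are independent standard logistic variables, independent of $Z$, and $Z$ has support $\{0,1\}^T$. The model leaves $C$ unrestricted. Suppose the data are generated with $\beta=\beta^0$, and with $C$ supported on a compact interval containing $-\beta^0/2$, on which its density given $(U,Z)$ is bounded above and away from zero. Then the sharp identified set is within Hausdorff distance $O(1/T)$ of
\[
\Big[\,\beta^0-2\big(1+e^{\beta^0/2}\big)\frac{\log T}{T},\quad \beta^0+2\big(1+e^{-\beta^0/2}\big)\frac{\log T}{T}\,\Big].
\]
\end{example}

There are three main results. Theorem \ref{th1} covers static and dynamic binary, ordered and multiple discrete choice models with a known error distribution. It replaces the whole system of inequalities by a single convex inequality in the parameter, which is both necessary and sufficient up to a term of order $1/T$. Theorem \ref{th2} gives a similar replacement in the static binary model when the joint distribution of $U$ is unrestricted. Theorem \ref{th3} shows that the distribution-free bounds of CRZ, and any bounds which compare a fixed number of covariate histories at a time, can be uninformative for every $T$.

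The theorem of CRZ is exact at each $T$ and covers more models. The results here reach a stronger conclusion for the three leading discrete models, with exogenous covariates, under regularity conditions on the process generating the data.

Section \ref{s:lit} discusses earlier work. Section \ref{s:id} solves for the identified set when the error distribution is known. Section \ref{s:bin} treats binary response models in which it is unrestricted. Three lemmas are proved in appendices.

\section{Related literature}\label{s:lit}

CRZ build on Artstein (1983) and Chesher and Rosen (2017). Aristodemou (2021) had earlier bounded parameters of binary and ordered panels without restricting the dependence between fixed effects and errors. Chesher, Rosen and Zhang (2026) extend the approach to moment, quantile and exchangeability restrictions and to feedback, again describing identified sets by systems of inequalities at fixed $T$. Galichon and Henry (2011) and Luo and Wang (2017) show how to discard redundant inequalities from such systems.

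The closest recent work is Botosaru, Loh and Muris (2026). They characterize identified sets by a separation argument and compute certified bounds by linear programming. One of their designs is a probit panel with unrestricted dependence between fixed effects and errors. They find numerically that this dependence slows the contraction of the identified set with $T$. Theorem \ref{th1} gives the rate of contraction and the limiting set. I know of no earlier result giving either.

When errors are restricted conditionally on the fixed effect the situation is different. The logit coefficient is point identified with two periods (Chamberlain, 2010), Honor\'e and Tamer (2006) compute very small identified sets in dynamic models, and Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013) obtain rates in $T$, often exponential, for bounds on average effects.

Several tools are borrowed. Lemma \ref{l:pair} is a hypercontractive inequality in the tradition of Bonami (1970) and Ahlswede and G\'acs (1976), and its proof uses maximal correlation as in Witsenhausen (1975). Lemma \ref{l:cap} uses a second moment argument of the kind used to find exceptional times of random sequences, as in Benjamini, H\"aggstr\"om, Peres and Steif (2003). The necessary inequalities in Section \ref{s:bin} resemble the instrumental inequality of Pearl (1995). The construction showing that they nearly suffice combines the normalization of Shtarkov (1987) with the extension formula of McShane (1934).

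\section{Identified sets}\label{s:id}

\noindent\textbf{Notation.} \textit{$[T]\equiv\{1,\dots,T\}$, $\J\equiv\{0,\dots,J\}$ and $\epsilon\equiv(\log T)/T$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set. The letters $k$ and $K$ denote small and large positive constants, which may change from line to line. They may depend on the fixed objects in Restrictions 1--3, but not on $T$, the covariate history, the event considered or the candidate parameter value. ``Large $T$'' is uniform in the same sense.}\medskip

Outcomes $Y_t\in\J$ satisfy
\begin{equation}\label{model}
Z_t\beta+\gamma_{Y_{t-1}}+C+U_t\in\E_{Y_t},\qquad t\in[T],
\end{equation}
where $C$, $U_t$ and the $\gamma_j$ lie in $\R^d$, $\gamma_0=0$, and $Z_t$ is a matrix with $d$ rows. The variables $V\equiv(C,Y_0)$ are unobserved. There are two cases.
\begin{itemize}
\item[(O)] \emph{Ordered response.} Here $d=1$ and $\E_j=\{e\in\R:\tau_j\leq e\leq\tau_{j+1}\}$, with $\tau_0=-\infty$, $0=\tau_1<\dots<\tau_J$ and $\tau_{J+1}=\infty$. Binary response is $J=1$.
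\item[(M)] \emph{Multiple discrete choice.} Here $d=J$ and $\E_j=\{e\in\R^J:e_j\geq e_i\text{ for all }i\in\J\}$, with $e_0\equiv0$.
\end{itemize}
The parameter $\theta$ collects $\beta$, $\gamma_1,\dots,\gamma_J$ and, in case (O), $\tau_2,\dots,\tau_J$. In a static model the $\gamma_j$ are zero and are omitted from $\theta$, and $Y_0$ can be taken to be an independent uniform draw from $\J$.

Let $\U(y,z;\theta)$ be the set of $u$ for which (\ref{model}) holds with $(Y,Z,U)=(y,z,u)$ for some $v\in\R^d\times\J$. Suppose the model requires $U$ to be independent of $Z$, with an absolutely continuous distribution $G$. By Theorem 1, Corollary 1 and Remark 2 of CRZ, an admissible pair $(\theta,G)$ is in the sharp identified set if and only if, for almost every $z$,
\begin{equation}\label{art}
\PP[Y\in\A\mid Z=z]\leq G\Big(\bigcup_{y\in\A}\U(y,z;\theta)\Big)\qquad\text{for all }\A\subseteq\J^T.
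\end{equation}

The data are generated by (\ref{model}) with $\theta=\theta^0$, under the following restrictions. The objects $\theta^0,F,\Z,\C,\omega$ do not vary with $T$. For a transition $w=(x,\zeta,j)$, consisting of a lagged outcome, a covariate value and a current outcome, define
\[
p(w,c,\theta)\equiv F(\E_j-\zeta\beta-\gamma_x-c),\qquad \ell(w,c,\theta)\equiv\log p(w,c,\theta).
\]

\noindent\textbf{Restriction 1.} $U$ is independent of $Z$ and has the product distribution $F^T$, where $F$ has a positive log-concave density $f$. The function $\ell$ is twice continuously differentiable in $(\zeta,c,\theta)$, and its Hessian in $c$ is negative definite.\smallskip

\noindent\textbf{Restriction 2.} The support of $Z$ is $\Z^T$, with $\Z$ compact. If $\zeta b$ is constant over $\zeta\in\Z$ then $b=0$.\smallskip

\noindent\textbf{Restriction 3.} Let $\C\subset\R^d$ be compact and convex with nonempty interior, and let $\Pi_0$ be the uniform distribution on $\C\times\J$. Given any value of $(U,Z)$, $V$ has a density with respect to $\Pi_0$ which lies in $[\omega,1/\omega]$, where $0<\omega\leq1$.\medskip

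Restriction 1 holds in binary and ordered logit and probit models and in the multinomial logit model. Restriction 3 lets $V$ depend on both $U$ and $Z$. It describes the data, and it is \emph{not} imposed on candidate structures.

Let $\Theta_T$ be the set of $\theta$ for which $(\theta,F^T)$ satisfies (\ref{art}). This is the sharp identified set when $F$ is known. Let $\Theta_T^1$ be the outer set obtained using only singletons $\A$.

For $c\in\C$ let $\mathsf N(c)$ be the set of distributions $\nu$ on $\J\times\Z\times\J$ under which $x$ and $j$ have the same marginal distribution and $\int\nabla_c\ell(w,c,\theta^0)\,d\nu=0$. Define
\begin{equation}\label{kappa}
\kappa(b)\equiv\max_{c\in\C}\ \max_{\nu\in\mathsf N(c)}\Big\{-\int b'\nabla_\theta\ell(w,c,\theta^0)\,d\nu\Big\}.
\end{equation}
One can think of $\nu$ as the frequency of transitions along a path whose fitted fixed effect is $c$. Then $\kappa(b)$ is the fastest rate, per period, at which a move in direction $b$ can reduce the log likelihood of a path.

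\begin{theorem}\label{th1}
Under Restrictions 1--3 there is a constant $K_0$ such that, for all large $T$,
\[
\Big\{\theta:\kappa(\theta-\theta^0)\leq\frac{d\log T-K_0}{T}\Big\}\subseteq\Theta_T\subseteq\Theta_T^1\subseteq\Big\{\theta:\kappa(\theta-\theta^0)\leq\frac{d\log T+K_0}{T}\Big\}.
\]
\end{theorem}

The proof uses four lemmas. The first concerns $\kappa$.

\begin{lemma}\label{l:kappa}
The function $\kappa$ is convex and positively homogeneous, and $k|b|\leq\kappa(b)\leq K|b|$. The maximum in (\ref{kappa}) is attained by a $\nu$ with at most $d+J+2$ support points. For each $b$ and each $c\in\C$ there are $a\in\R^d$ and $\phi\in\R^{J+1}$, with norms at most $K|b|$, such that
\begin{equation}\label{dual}
-b'\nabla_\theta\ell(w,c,\theta^0)-a'\nabla_c\ell(w,c,\theta^0)\leq\kappa(b)+\phi_j-\phi_x\qquad\text{for all }w=(x,\zeta,j).
\end{equation}
\end{lemma}

The other three concern structures near the true one. Fix a constant $M$, on which $k$, $K$ and the meaning of large $T$ may now depend. Call $(\theta,\tilde F)$ \emph{local} if $|\theta-\theta^0|\leq M\epsilon$ and $\tilde F$ has a density $\tilde f$ with $|\tilde f/f-1|\leq M\epsilon$. Call a distribution $\Pi$ of $V$ \emph{diffuse} if under it $C$ lies within distance one of $\C$ and has density at most $3^d/|\C|$. In these lemmas all values of $c$ are within distance one of $\C$, and $T$ is large.

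Fix a local pair and $z\in\Z^T$. Draw $U$ from $\tilde F^T$. Let $Y(v)$ be the path that (\ref{model}) delivers from this $U$ when $V=v=(c,y_0)$, with ties resolved in favour of the smallest outcome. For an event $\A$ and a diffuse $\Pi$ write
\[
\alpha(v)\equiv\Pr[Y(v)\in\A],\qquad P(\A)\equiv\int\alpha\,d\Pi,\qquad Q(\A)\equiv\tilde F^T\Big(\bigcup_{y\in\A}\U(y,z;\theta)\Big).
\]
So $Q(\A)$ is the right side of (\ref{art}). It is at least the probability that $Y(v)\in\A$ for some $v$. Let $P_0$, or $P_0(\cdot\mid z)$, denote $P$ in the case $(\theta,\tilde F,\Pi)=(\theta^0,F,\Pi_0)$. Restriction 3 gives
\begin{equation}\label{comp}
\omega P_0(\A)\leq\PP[Y\in\A\mid Z=z]\leq P_0(\A)/\omega.
\end{equation}

Let $\mathcal D$ consist of the points $\gamma_x-\gamma_{x'}$ in case (M), and of the points $\gamma_x-\gamma_{x'}+\tau_i-\tau_j$ with $1\leq i,j\leq J$ in case (O). It is a symmetric set with at most $(J+1)^4$ elements. Define $\rho(e)\equiv\min\{1,\operatorname{dist}(e,\mathcal D)\}$.

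\begin{lemma}\label{l:pair}
There is $k\leq1$ such that, for every local pair and all $z$, $\A$, $v$ and $v'$,
\[
\Pr[Y(v)\in\A,\ Y(v')\in\A]\leq\big(\alpha(v)\alpha(v')\big)^{(1+k\rho(c-c'))/2}.
\]
\end{lemma}

Thus different fixed effects give partly independent chances of producing an event. The next lemma measures what is gained by being free to choose among them.

\begin{lemma}\label{l:cap}
For every local pair, diffuse $\Pi$, history $z$ and nonempty $\A$,
\[
\text{(a)}\quad Q(\A)\geq kP(\A)\Big(\log\frac1{P(\A)}\Big)^{d},\qquad\text{(b)}\quad 1-Q(\A)\leq\big(1-P(\A)\big)^{1+k}.
\]
\end{lemma}

\begin{proof}
(a) Write $P(\A)=e^{-s}$, and suppose $s>0$. Let $\mathcal V\equiv\{v:\alpha(v)\leq e^{-s/2}\}$. Markov's inequality gives $\Pi(\mathcal V^c)\leq e^{-s/2}$. Since $\alpha(v)\leq Q(\A)$,
\[
\int_{\mathcal V^c}\alpha\,d\Pi\leq e^{-s/2}Q(\A)\leq Ks^{-d}Q(\A).
\]
Let $N\equiv\int_{\mathcal V}1[Y(v)\in\A]\,d\Pi(v)$. By Lemma \ref{l:pair},
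\[
\EE N^2\leq\int_{\mathcal V}\int_{\mathcal V}\frac{\alpha(v)+\alpha(v')}{2}\,e^{-ks\rho(c-c')/2}\,d\Pi\,d\Pi\leq Ks^{-d}\,\EE N.
\]
The last step holds because $\Pi$ is diffuse and $\mathcal D$ has boundedly many points. By the Cauchy--Schwarz inequality, $(\EE N)^2\leq\EE N^2\Pr[N>0]\leq\EE N^2\,Q(\A)$. Hence $\int_{\mathcal V}\alpha\,d\Pi=\EE N\leq Ks^{-d}Q(\A)$. Adding the two bounds proves (a).

(b) Put $\delta\equiv1-Q(\A)$ and $\bar\delta\equiv1-P(\A)$. The function $1-\alpha(v)$ is at least $\delta$ and has mean $\bar\delta$. So it is at most $2\bar\delta-\delta$ on a set of $\Pi$-measure at least $1/2$. Because $\Pi$ is diffuse, this set contains two points $v,v'$ with $\rho(c-c')\geq\rho_0$, for a constant $\rho_0>0$. With probability at least $\delta$, both $Y(v)$ and $Y(v')$ lie in $\A^c$. Lemma \ref{l:pair}, applied to $\A^c$, gives $\delta\leq(2\bar\delta-\delta)^{1+k\rho_0}$. Therefore
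\[
\bar\delta\geq\tfrac12\big(\delta+\delta^{1/(1+k\rho_0)}\big)\geq\delta^{\frac12+\frac1{2(1+k\rho_0)}}.
\]
The final exponent is a constant less than one.
\end{proof}

The last lemma says that, near the truth, only exponentially rare events can reject a structure.

\begin{lemma}\label{l:common}
There is $\eta>0$ such that, for large $T$, every local pair and every $z$, the inequality $\PP[Y\in\A\mid Z=z]\leq Q(\A)$ holds for all $\A$ with $P_0(\A)\geq e^{-\eta T}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
Constants below do not depend on $K_0$, provided $0\leq K_0\leq\log T$.

\emph{The first inclusion.} Let $b=\theta-\theta^0$ satisfy $T\kappa(b)\leq d\log T-K_0$. Then $|b|\leq K\epsilon$, so $(\theta,F)$ is local. By Lemma \ref{l:common} it is enough to consider nonempty $\A$ with $P_0(\A)<e^{-\eta T}$.

Partition $\R^d$ into cubes of side $T^{-1/2}$. In each cube that meets $\C$ pick a point $c_i\in\C$, and take $(a_i,\phi_i)$ from (\ref{dual}) at $c_i$. These have norm at most $K\epsilon$. Let $\Pi$ be the image of $\Pi_0$ under the map sending $c$ in cube $i$ to $c+a_i$. For large $T$ each point has at most $3^d$ preimages, so $\Pi$ is diffuse. For $c\in\C$ in cube $i$, Taylor's theorem and (\ref{dual}) give
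\[
\ell(w,c,\theta^0)-\ell(w,c+a_i,\theta)\leq\kappa(b)+\phi_{ij}-\phi_{ix}+K\epsilon(T^{-1/2}+\epsilon).
\]
Sum this along any path. The $\phi$ terms telescope and the remainders have a bounded sum. Exponentiating, summing over $\A$ and integrating over $\Pi_0$ yields $P_0(\A)\leq Ke^{T\kappa(b)}P(\A)$.

The left side of the last display is also at least $-K\epsilon$. So $P(\A)\leq T^KP_0(\A)\leq e^{-\eta T/2}$ for large $T$, and Lemma \ref{l:cap}(a) gives $Q(\A)\geq kT^dP(\A)$. With (\ref{comp}),
\[
\PP[Y\in\A\mid Z=z]\leq Ke^{-K_0}T^dP(\A)\leq Ke^{-K_0}Q(\A).
\]
This proves (\ref{art}) if $K_0$ is large enough.

\emph{The last inclusion.} First note that if any pair $(\theta,G)$ satisfies (\ref{art}) for singletons, then
\begin{equation}\label{every}
\omega P_0(y\mid z)\leq G(\U(y,z;\theta))\qquad\text{for all $y$ and \emph{every} }z\in\Z^T.
\end{equation}
This holds for a dense set of $z$ by (\ref{comp}). The left side is continuous in $z$. The right side is upper semicontinuous, because $\{(u,z):u\in\U(y,z;\theta)\}$ is a finite union of projections of polyhedra and so is closed.

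Suppose $\theta\in\Theta^1_T$ and $T\kappa(\theta-\theta^0)>d\log T+K_0$. Let $\theta^1=\theta^0+b$ be the point between $\theta^0$ and $\theta$ at which $T\kappa(b)=d\log T+K_0$. Then $|b|\leq K\epsilon$. Let $(c,\nu)$ attain $\kappa(b)$, with $\nu$ as in Lemma \ref{l:kappa}.

\emph{Step 1: a path.} Regard each support point $(x,\zeta,j)$ of $\nu$ as an arc from $x$ to $j$. Equality of the marginals makes $\nu$ a circulation, and so a positive combination of boundedly many simple cycles. Go round each cycle a number of times within a constant of $T$ times its weight. Use boundedly many arbitrary transitions to pass between cycles and to make the length exactly $T$. This gives $(y,z)$ whose transitions $w_t=(y_{t-1},z_t,y_t)$, $2\leq t\leq T$, have a counting measure within $K$ of $T\nu$ in total variation.

Put $\Lambda_\vartheta(c')\equiv\sum_{t\geq2}\ell(w_t,c',\vartheta)$. By the choice of $\nu$ and Taylor's theorem,
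\begin{equation}\label{path}
|\nabla\Lambda_{\theta^0}(c)|\leq K,\qquad|\nabla\Lambda_{\theta^1}(c)|\leq K\log T,\qquad\Lambda_{\theta^1}(c)\leq\Lambda_{\theta^0}(c)-T\kappa(b)+K.
\end{equation}
The points of $\C$ within $T^{-1/2}$ of $c$ have volume at least $kT^{-d/2}$, and at those points $\Lambda_{\theta^0}\geq\Lambda_{\theta^0}(c)-K$. So
\begin{equation}\label{lower}
P_0(y\mid z)\geq kT^{-d/2}e^{\Lambda_{\theta^0}(c)}.
\end{equation}

\emph{Step 2: reduction to $\theta^1$.} Let $\bar Q(\vartheta)$ be the $F^T$-probability that some $c'\in\R^d$ satisfies the constraints (\ref{model}) for $t\geq2$, at $(y,z,\vartheta)$. It is at least $F^T(\U(y,z;\vartheta))$. The constraints are linear in $(u,c',\vartheta)$. Pr\'ekopa's (1973) theorem states that integrating a log-concave function over some of its arguments leaves a log-concave function. So $\bar Q$ is log-concave. Since (\ref{every}) holds at $\theta^0$ and at $\theta$,
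\begin{equation}\label{mid}
\bar Q(\theta^1)\geq\omega P_0(y\mid z).
\end{equation}

\emph{Step 3: an upper bound.} Let $\mathcal B$ be the cube of side $1/T$ centred at zero. Evaluating all parameters at $\theta^1$, define
\[
L(c')\equiv\prod_{t\geq2}F(\E_{y_t}+\mathcal B-z_t\beta-\gamma_{y_{t-1}}-c').
\]
If $u$ meets the constraints with some $c''$, it meets the constraints with $\E_j$ enlarged to $\E_j+\mathcal B$ for all $c'\in c''+\mathcal B$. Fubini's theorem gives $\bar Q(\theta^1)\leq T^d\int L(c')\,dc'$.

The enlargement of $\E_j$ is covered by boundedly many slabs of width $K/T$ with fixed normals. These have probability at most $K/T$, because one-dimensional marginals of $f$ are log-concave and hence bounded. Transition probabilities are bounded below on $|c'-c|\leq1$, so there $e^{\Lambda_{\theta^1}}\leq L\leq Ke^{\Lambda_{\theta^1}}$. Restriction 1 and (\ref{path}) then give
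\[
\log L(c')\leq\log L(c)+K-kT|c'-c|^2\qquad\text{for }|c'-c|\leq1.
\]
The function $L$ is log-concave by Pr\'ekopa's theorem. So for $|c'-c|>1$ we have $\log L(c')\leq\log L(c)-(kT-K)|c'-c|$. Integrating, and using (\ref{path}) again,
\[
\bar Q(\theta^1)\leq KT^{d/2}e^{\Lambda_{\theta^1}(c)}\leq Ke^{-K_0}T^{-d/2}e^{\Lambda_{\theta^0}(c)}.
\]
For $K_0$ large enough this contradicts (\ref{lower}) and (\ref{mid}).
\end{proof}

By Lemma \ref{l:kappa} the set $\mathcal K\equiv\{b:\kappa(b)\leq1\}$ is compact and convex, with zero in its interior. The following is immediate.

\begin{corollary}\label{c1}
Under Restrictions 1--3, both $\Theta_T$ and $\Theta_T^1$ are within Hausdorff distance $O(1/T)$ of
\[
\theta^0+\frac{d\log T}{T}\,\mathcal K.
\]
In any model whose admissible error distributions include $F^T$, the sharp identified set contains every admissible $\theta$ with $|\theta-\theta^0|\leq k(\log T)/T$, for large $T$.
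\end{corollary}

\subsection*{Remarks}
\begin{enumerate}
\item An unrestricted fixed effect can make a rare path about $T^d$ times more likely than it would be with a diffuse, independent fixed effect. A parameter value is rejected when it reduces the likelihood of some path by more than this factor. The work lies in showing that no union of paths does better.

\item The set $\mathcal K$ depends on the distribution of $V$, and on its covariation with $(U,Z)$, only through the support $\C$.

\item For each $c$ the inner problem in (\ref{kappa}) is a linear program with $d+J$ moment constraints. It does not involve $T$.

\item In Example \ref{ex}, with $H$ the logistic distribution function, $\nabla_c\ell=j-H(\zeta\beta^0+c)$ and $\nabla_\beta\ell=\zeta\nabla_c\ell$. For $b=1$ the optimal $\nu$ is supported on $(\zeta,j)=(1,0)$ and $(0,1)$, and gives the value $(2+e^{-\beta^0-c}+e^c)^{-1}$. This is largest at $c=-\beta^0/2$. So $\kappa(1)=(2+2e^{-\beta^0/2})^{-1}$, and similarly $\kappa(-1)=(2+2e^{\beta^0/2})^{-1}$.
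\end{enumerate}

\section{Binary response panel models}\label{s:bin}

In this section $Y_t=1[Z_t\beta+\gamma Y_{t-1}+C+U_t\geq0]$, with either outcome permitted at equality. The model admits \emph{every} absolutely continuous distribution $G$ of $U$, so errors may be serially dependent and nonstationary. The sharp identified set $\Theta_T^{\ast}$ consists of those $\theta$ for which some such $G$ satisfies (\ref{art}).

The data continue to satisfy Restrictions 1--3. In addition, $\Z$ is convex, has dimension at least two, and contains a ball of diameter $r>0$ in the space of covariates. Scale is normalized by $|\beta|=|\beta^0|=1$. Write $H(e)\equiv F([-e,\infty))$. By Restriction 1, $H$ is twice continuously differentiable and $H'>0$.

\subsection{Static models}

Let $\gamma=0$ be imposed. Define
\[
\Delta(\beta)\equiv\max\big\{H(\zeta\beta^0+c)-H(\zeta'\beta^0+c):\ c\in\C,\ \zeta,\zeta'\in\Z,\ \zeta\beta\leq\zeta'\beta\big\}.
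\]
This is the largest difference in true response probabilities between two covariate values that $\beta$ fails to rank correctly. It satisfies
\begin{equation}\label{Dsize}
k|\beta-\beta^0|\leq\Delta(\beta)\leq K|\beta-\beta^0|.
\end{equation}
For the upper bound use $(\zeta-\zeta')\beta^0\leq(\zeta-\zeta')(\beta^0-\beta)$. For the lower bound take $\zeta-\zeta'$ of length $r$ in the direction of $\beta^0-\beta$. Then $(\zeta-\zeta')\beta\leq0$ and $(\zeta-\zeta')\beta^0=r|\beta-\beta^0|/2$.

\begin{theorem}\label{th2}
In the static binary model with $G$ unrestricted there is a constant $K_0$ such that, for all large $T$,
\[
\Big\{\beta:\Delta(\beta)\leq\frac{\log T-\log\log T-K_0}{T}\Big\}\subseteq\Theta_T^{\ast}\subseteq\Big\{\beta:\Delta(\beta)\leq\frac{\log T+K_0}{T}\Big\}.
\]
\end{theorem}

For instance, let $F$ be logistic, let $\Z$ be the unit ball, and let $0\in\C$. If $\beta$ makes an angle $\varphi\leq\pi/2$ with $\beta^0$ then $\Delta(\beta)=\tanh(\frac12\sin\varphi)$. So the sharp set lies between two spherical caps of angular radius $(2+o(1))(\log T)/T$.

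\begin{proof}
Write $\Delta=\Delta(\beta)$.

\emph{The second inclusion.} Let $(\beta,G)$ satisfy (\ref{art}), with $\Delta>0$, and let $(c^\ast,\zeta,\zeta')$ attain $\Delta$. For each path $y$ let $z(y)$ have $z_t=\zeta$ when $y_t=1$ and $z_t=\zeta'$ when $y_t=0$. Since $\zeta\beta\leq\zeta'\beta$, any $u\in\U(y,z(y);\beta)$ satisfies
\[
\max_{t:y_t=0}u_t\leq\min_{t:y_t=1}u_t.
\]
If the $u_t$ are distinct, this holds for only one path with a given number of ones. Hence
\begin{equation}\label{layer}
\sum_{y:\,y_1+\dots+y_T=i}G\big(\U(y,z(y);\beta)\big)\leq1\qquad\text{for each }i.
\end{equation}
Put $D(c)\equiv H(\zeta\beta^0+c)-H(\zeta'\beta^0+c)$ and $h(c)\equiv H(\zeta\beta^0+c)/(1+D(c))$. Combining (\ref{layer}) with (\ref{every}) gives
\[
\int_\C(1+D(c))^T\binom Ti h(c)^i(1-h(c))^{T-i}\,dc\leq|\C|/\omega.
\]
Restrict the integral to a subinterval of $\C$ of length $T^{-1/2}$ containing $c^\ast$. On it $D(c)\geq\Delta(1-KT^{-1/2})$, because $\log H'$ is Lipschitz on bounded sets. Also $|h(c)-h(c^\ast)|\leq KT^{-1/2}$. By Chebyshev's inequality the binomial probabilities with $|i-Th(c^\ast)|\leq K\sqrt T$ sum to at least $3/4$. Summing over these $i$ gives
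\[
\big(1+\Delta(1-KT^{-1/2})\big)^T\leq KT,
\]
and so $T\Delta\leq\log T+K$.

\emph{The first inclusion.} Let $T\Delta\leq\log T-\log\log T-K_0$. By (\ref{Dsize}), $|\beta-\beta^0|\leq K\epsilon$. Divide $\C$ into $n\leq K\log T$ intervals $\C_i$ of length at most $1/\log T$, and pick $c_i\in\C_i$. An error distribution $\tilde F_i$ is built for each interval, and $G$ is a mixture of their products.

\emph{Step 1: the error distributions.} Fix $i$ and let
\[
g(\zeta)\equiv H(\zeta\beta^0+c_i)-H(\zeta\beta+c_i).
\]
Both $g$ and its gradient are bounded by $K\epsilon$ on $\Z$. If $\zeta\beta=\zeta'\beta$ then $g(\zeta)-g(\zeta')\leq\Delta$.

For general $\zeta,\zeta'$ put $e=(\zeta-\zeta')\beta$. Take two points of the inscribed ball whose indices under $\beta$ differ by $-r\operatorname{sign}(e)$. Form convex combinations of $\zeta$ and $\zeta'$ with these points, giving the latter weight $|e|/(|e|+r)$. The resulting points lie in $\Z$, have equal indices, and are within $K|e|$ of $\zeta$ and $\zeta'$. So for some $\lambda\leq K\epsilon$,
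\[
g(\zeta)-g(\zeta')\leq\Delta+\lambda|(\zeta-\zeta')\beta|\qquad\text{for all }\zeta,\zeta'\in\Z.
\]
The function $\psi(e)\equiv\max_{\zeta\in\Z}\{g(\zeta)-\lambda|e-\zeta\beta-c_i|\}$ is therefore $\lambda$-Lipschitz and satisfies
\begin{equation}\label{band}
-\Delta\leq g(\zeta)-\psi(\zeta\beta+c_i)\leq0\qquad\text{for all }\zeta\in\Z.
\end{equation}
Take a fixed bounded interval containing $\zeta\beta+c$ for all $\zeta\in\Z$, $c\in\C$ and unit $\beta$. On it define
\[
\tilde H_i\equiv\frac{H+\psi}{1+\Delta}.
\]
Extend $\tilde H_i$ continuously by a multiple of $H$ on the left, and extend $1-\tilde H_i$ by a multiple of $1-H$ on the right. Then $|\tilde H_i'/H'-1|\leq K\epsilon$ almost everywhere. So for large $T$, $\tilde H_i(e)=\tilde F_i([-e,\infty))$ defines a distribution $\tilde F_i$, and $(\beta,\tilde F_i)$ is local.

\emph{Step 2: a likelihood ratio bound.} Consider
\[
H(\zeta\beta^0+c)-(1+\Delta)\tilde H_i(\zeta\beta+c)=H(\zeta\beta^0+c)-H(\zeta\beta+c)-\psi(\zeta\beta+c).
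\]
This is $K\epsilon$-Lipschitz in $c\in\C$, and by (\ref{band}) it lies in $[-\Delta,0]$ at $c=c_i$. So on $\C_i$ it lies in $[-\Delta-K/T,K/T]$. It follows that for $c\in\C_i$,
\[
\max\Big\{\frac{H(\zeta\beta^0+c)}{\tilde H_i(\zeta\beta+c)},\ \frac{1-H(\zeta\beta^0+c)}{1-\tilde H_i(\zeta\beta+c)}\Big\}\leq1+\Delta+\frac KT.
\]
Let $P_i$ and $Q_i$ denote $P$ and $Q$ for $(\beta,\tilde F_i,\Pi_0)$. Multiplying over periods and integrating over each $\C_i$ gives $P_0(\A)\leq Ke^{T\Delta}\sum_iP_i(\A)$ for all $\A$ and $z$.

\emph{Step 3: the inequalities.} Let $G\equiv n^{-1}\sum_i\tilde F_i^T$. The right side of (\ref{art}) is then $n^{-1}\sum_iQ_i(\A)$. If $P_0(\A)\geq e^{-\eta T}$, Lemma \ref{l:common} applies to every $i$ and (\ref{art}) follows. Otherwise $P_i(\A)\leq T^KP_0(\A)\leq e^{-\eta T/2}$, and Lemma \ref{l:cap}(a) gives $Q_i(\A)\geq kTP_i(\A)$. In that case
\[
\PP[Y\in\A\mid Z=z]\leq\frac{Ke^{T\Delta}\log T}{T}\cdot\frac1n\sum_iQ_i(\A)\leq Ke^{-K_0}\cdot\frac1n\sum_iQ_i(\A).
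\]
Taking $K_0$ large enough completes the proof.
\end{proof}

\subsection{Dynamic models with the initial condition not observed}

State dependence is identified at the same rate, although the model permits arbitrary serial dependence in the errors.

\begin{corollary}\label{c2}
Let the parameter space be $\{(\beta,\gamma):|\beta|=1,\ |\gamma|\leq r\}$, with $|\gamma^0|<r$, and let $G$ be unrestricted. Within this space, for large $T$,
\[
\Big\{\theta:|\theta-\theta^0|\leq k\frac{\log T}{T}\Big\}\subseteq\Theta_T^{\ast}\subseteq\Big\{\theta:|\theta-\theta^0|\leq K\frac{\log T}{T}\Big\}.
\]
\end{corollary}

\begin{proof}
The first inclusion is in Corollary \ref{c1}. For the second, let $(\theta,G)$ satisfy (\ref{art}). Group periods into blocks $(2,3),(4,5),\dots$, and fix the outcome and covariate in period 1 and in any final unmatched period. Assign covariates $z(y)$ to each path by using one of the following rules in every block. The outcomes in the block are denoted $(j_1,j_2)$.
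\begin{itemize}
\item[A.] In each period use $\zeta$ if the outcome is 1 and $\zeta'$ if it is 0. Here $\zeta\beta\leq\zeta'\beta$ and $(\zeta-\zeta')\beta^0=r|\beta-\beta^0|/2$.
\item[B.] Use $\zeta_{j_2}$ in the first period and $\xi_{j_1}$ in the second. Here $\xi_0,\xi_1\in\Z$ satisfy $\xi_0\beta=\xi_1\beta+\gamma$, and $\zeta_0,\zeta_1\in\Z$ are chosen below.
\end{itemize}
Fix $u$, $c$ and the preceding outcome, and suppose there are no ties. Under either rule at most one pair $(j_1,j_2)$ satisfies (\ref{model}) at $\theta$. Under B this is because the second period's index does not depend on $j_1$, so it determines $j_2$, which in turn determines $j_1$.

For a given $u$, ties occur at no more than $4T$ values of $c$. For almost every $u$ the values arising from different periods are distinct. The set of $c$ compatible with a path in periods $t\geq2$ is then either empty or contains one of the at most $4T+1$ open intervals that these values delimit. So $u$ lies in $\U(y,z(y);\theta)$ for at most $4T+1$ paths. By (\ref{every}),
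\begin{equation}\label{count}
\sum_yP_0(y\mid z(y))\leq(4T+1)/\omega.
\end{equation}

Now sum the true probabilities of the four outcomes of a block, given $c\in\C$ and the preceding outcome $x$. Under A the sum is at least $1+k|\beta-\beta^0|$. Under B it equals
\[
1+\big[H(\zeta_1\beta^0+\gamma^0x+c)-H(\zeta_0\beta^0+\gamma^0x+c)\big]\big[H(\xi_1\beta^0+\gamma^0+c)-H(\xi_0\beta^0+c)\big].
\]
Let $\delta\equiv(\xi_1-\xi_0)\beta^0+\gamma^0=(\xi_1-\xi_0)(\beta^0-\beta)+\gamma^0-\gamma$. Choose $\zeta_0,\zeta_1$ with $(\zeta_1-\zeta_0)\beta^0=r\operatorname{sign}(\delta)$. The sum is then at least $1+k|\delta|$.

Summing backwards through the blocks, the left side of (\ref{count}) is at least $k(1+k|\beta-\beta^0|)^{\lfloor(T-1)/2\rfloor}$ under A, and at least $k(1+k|\delta|)^{\lfloor(T-1)/2\rfloor}$ under B. So $|\beta-\beta^0|$ and $|\delta|$ are at most $K\epsilon$, and hence so is $|\gamma-\gamma^0|$.
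\end{proof}

\subsection{Outer sets}

Remark 8 of CRZ eliminates $G$ by requiring, for all closed sets $\mathcal S$,
\begin{equation}\label{outer}
\sup_z\PP[\U(Y,z;\theta)\subseteq\mathcal S\mid Z=z]\leq\inf_z\PP[\U(Y,z;\theta)\cap\mathcal S\neq\emptyset\mid Z=z].
\end{equation}
This compares two covariate histories at a time. The inequalities used above compare a number of histories that grows with $T$, and this cannot in general be avoided. Let
\[
R\equiv\max_{\zeta,\zeta'\in\Z}(\zeta-\zeta')\beta^0+|\gamma^0|.
\]

\begin{theorem}\label{th3}
Let $n\geq2$ and suppose $\omega|\C|\geq4(n-1)R$. For every $T$, every $\theta$ and all histories $z^1,\dots,z^n\in\Z^T$, there is an absolutely continuous $G$ satisfying (\ref{art}) at all $n$ histories. In particular, if $\omega|\C|\geq4R$, the outer set defined by (\ref{outer}) is the whole parameter space for every $T$.
\end{theorem}

\begin{proof}
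Fix $u$. Given $(U,Z)=(u,z^i)$, the density of $C$ is at most $1/(\omega|\C|)$. These $n$ distributions can be coupled so that $|C^i-C^j|\geq R$ for all $i\neq j$, as follows.

Theorem 11 of Strassen (1965) implies that distributions $\mu_1,\mu_2$ on Euclidean spaces have a coupling concentrated on a given closed set if $\mu_1(\mathcal S_1)+\mu_2(\mathcal S_2)\leq1$ whenever $\mathcal S_1\times\mathcal S_2$ misses that set. Suppose $C^1,\dots,C^{i-1}$ have been coupled, and consider the relation $\min_{j<i}|c^i-c^j|<R$. Fixing either $c^i$ or $(c^1,\dots,c^{i-1})$ leaves a set of probability at most $2R(n-1)/(\omega|\C|)\leq1/2$. So Strassen's condition holds for the complement of this relation, and $C^i$ can be added.

If $C^i\geq C^j+R$, the true index at $z^i$ is at least that at $z^j$ in every period, whatever the lagged outcomes. So the resulting paths $Y^1,\dots,Y^n$ are totally ordered coordinatewise. The $n$-tuples of distributions on $\{0,1\}^T$ which admit such a coupling form a convex polytope. Averaging over $u$ shows that the observed distributions of $Y$ at $z^1,\dots,z^n$ admit one too.

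In that coupling let $o_i$ be the position of $Y^i$ in decreasing order, with ties broken by $i$, and let $N_t\equiv\sum_iY_t^i$. Then $Y_t^i=1$ exactly when $o_i\leq N_t$. Define
\[
\tilde U_t\equiv BN_t+\chi_t,\qquad\tilde C^i\equiv-B(o_i-\tfrac12),
\]
where the $\chi_t$ are independent uniform variables on $[-1,1]$ and $B/2>1+\max_\zeta|\zeta\beta|+|\gamma|$. These values deliver $Y^i$ at $(z^i,\theta)$, for every $i$. So $\tilde U\in\U(Y^i,z^i;\theta)$ for every $i$, and the distribution of $\tilde U$ serves as $G$. When $n=2$ the two sets have a common point, so if one is contained in $\mathcal S$ the other meets $\mathcal S$. This gives (\ref{outer}).
\end{proof}

For these same data, Theorem \ref{th2} and Corollary \ref{c2} show that the sharp set shrinks to a point.

The gap already appears with three periods, as the following example outside Restrictions 1--3 shows. In the static model let $Z$ have support $\{0,1\}^T$, with $\beta^0=1$ and $|U_t|\leq1/4$. Let $C$ equal $-1/2$ or $-2$ with equal probability, independently of $(U,Z)$. Then $Y=Z$ in the first case and $Y=0$ in the second. Since $\U(0,z;\beta)=\R^T$, every $\beta$ satisfies (\ref{outer}). But for $\beta\leq0$, inequality (\ref{layer}) with $\zeta=1$, $\zeta'=0$ and $i=1$ requires $T/2\leq1$. So the sharpness of (\ref{outer}) shown by CRZ for two periods does not extend to any $T\geq3$.

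\section{Concluding remarks}

Leaving the dependence between fixed effects and errors unrestricted has a cost in identification that can be calculated. In the discrete choice panels studied here it is $d(\log T)/T$ times a convex body determined by the one period scores. In binary panels, also giving up knowledge of the error distribution leaves the rate unchanged.

These are population results. Lemma \ref{l:common} shows that the boundary of the set is fixed by exponentially rare events, so the same rate should not be expected of estimators in samples of moderate size. The remainder constants have not been evaluated. Models with endogenous explanatory variables are not covered, and the limiting shape with unrestricted errors has been found only in the static binary model.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ahlswede, R. and P. G\'acs (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability} 4, 925--939.

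Aristodemou, E. (2021). Semiparametric identification in panel data discrete response models. \emph{Journal of Econometrics} 220, 253--271.

Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics} 46, 313--324.

Benjamini, I., O. H\"aggstr\"om, Y. Peres and J. Steif (2003). Which properties of a random sequence are dynamically sensitive? \emph{Annals of Probability} 31, 1--34.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier} 20, 335--402.

Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation: identification, computation, and inference. arXiv:2609.32076.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

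Chesher, A. and A. Rosen (2017). Generalized instrumental variable models. \emph{Econometrica} 85, 959--989.

Chesher, A., A. Rosen and Y. Zhang (2024). Robust analysis of short panels. arXiv:2401.06611.

Chesher, A., A. Rosen and Y. Zhang (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.

Galichon, A. and M. Henry (2011). Set identification in models with multiple equilibria. \emph{Review of Economic Studies} 78, 1264--1298.

Honor\'e, B. and E. Tamer (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica} 74, 611--629.

Luo, Y. and H. Wang (2017). Core determining class and inequality selection. \emph{American Economic Review: Papers and Proceedings} 107, 274--277.

McShane, E. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40, 837--842.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. \emph{Uncertainty in Artificial Intelligence} 11, 435--443.

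Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Shtarkov, Y. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23, 175--186.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics} 28, 100--113.
\par\endgroup

\appendix
\section{Proof of Lemma \ref{l:kappa}}

For $\lambda=(a,\phi)$, with $\phi_0=0$, define
\[
\psi(w)\equiv-b'\nabla_\theta\ell(w,c,\theta^0)-a'\nabla_c\ell(w,c,\theta^0)-\phi_j+\phi_x,\qquad\Psi_c(b,\lambda)\equiv\max_w\psi(w).
\]
We first show that $\Psi_c(b,\lambda)>0$ unless $(b,\lambda)=0$. Suppose $\psi\leq0$. Draw covariates independently from a distribution with support $\Z$, and generate outcomes with the transition probabilities $p(w,c,\theta^0)$. The stationary distribution $\nu^0$ of $w$ has full support and equal marginals, and scores have mean zero under it. So $\nu^0\in\mathsf N(c)$ and $\int\psi\,d\nu^0=0$. By continuity $\psi\equiv0$.

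Averaging over $j$ gives $\phi_x=\sum_jp(w,c,\theta^0)\phi_j$ for every $x$. All the weights are positive, so $\phi$ is constant and hence zero. Thus every transition probability has zero derivative in the direction $(b,a)$.

Write $b_\beta,b_{\gamma_x},b_{\tau_j}$ for the components of $b$, with zero for normalized or omitted parameters. In case (O), differentiating the cumulative probabilities gives
\[
\zeta b_\beta+b_{\gamma_x}+a=b_{\tau_j}\qquad\text{for all }\zeta,\ x\text{ and }1\leq j\leq J.
\]
In case (M) the vector $e=\zeta b_\beta+b_{\gamma_x}+a$ satisfies $e'\nabla_c\ell=0$ for every $j$. The information identity $\sum_jp\,(e'\nabla_c\ell)^2=-\sum_jp\,e'\nabla^2_c\ell\,e$ and Restriction 1 force $e=0$. In both cases Restriction 2 and the normalizations give $(b,a)=0$.

By continuity, homogeneity and compactness, $\Psi_c(b,\lambda)\geq k(|b|+|\lambda|)$ uniformly over $c\in\C$. Distributions of $w$ form a weakly compact convex set. By the minimax theorem, the inner maximum in (\ref{kappa}) equals
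\[
\max_\nu\inf_\lambda\int\psi\,d\nu=\inf_\lambda\Psi_c(b,\lambda),
\]
where $\nu$ ranges over all such distributions. The infimum is attained, and at a minimizer
\[
k(|b|+|\lambda|)\leq\Psi_c(b,\lambda)\leq\Psi_c(b,0)\leq K|b|.
\]
This proves (\ref{dual}) and the bounds on $\kappa$.

The feasible pairs $(c,\nu)$ form a compact set, so the maximum in (\ref{kappa}) is attained. Only $d+J+1$ moments of $\nu$ matter, so Carath\'eodory's theorem gives a maximizer with at most $d+J+2$ support points. Finally, $\kappa$ is a maximum of linear functions, and so is convex and positively homogeneous.\qed

\section{Proof of Lemma \ref{l:pair}}

Write $\rho=\rho(c-c')$. If $\rho=0$ the claim is the Cauchy--Schwarz inequality, so suppose $\rho>0$. Condition on $U_1,\dots,U_{t-1}$, and let $X=Y_t(v)$ and $X'=Y_t(v')$. These are the regions $\E_j$ containing $e+U_t$ and $e'+U_t$, where $e=z_t\beta+\gamma_x+c$ and $e'=z_t\beta+\gamma_{x'}+c'$ for the respective lagged outcomes $x,x'$. The points $e,e'$ lie in a fixed bounded set, and $\tilde f\geq f/2$. So each value of $X$ and of $X'$ has probability at least a constant $m>0$.

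\emph{Step 1: a connected graph.} Form a bipartite graph on two copies of $\J$, joining $i$ on the left to $j$ on the right when $\Pr[X=i,X'=j]\geq\delta$. We show that it is connected for $\delta=k\rho$.

In case (O), the $2J$ cut points $\tau_i-e$ and $\tau_j-e'$ are bounded and at least $k\rho$ apart. They divide the line into intervals, each of probability at least $k\rho$. Passing from one interval to the next changes exactly one of $X$ and $X'$. So the graph is connected.

In case (M), let $h=e'-e$ and $h_0=0$. The range of $h_0,\dots,h_J$ is at least $k\rho$ and at most some constant $B$. For each $i$, $\Pr[X=X'=i]\geq k$. If $h_j>h_i$, consider the event on which
\[
0<(e+U_t)_i-(e+U_t)_j<h_j-h_i,\qquad -B-1<(e+U_t)_l-(e+U_t)_j<-B\quad(l\neq i,j).
\]
On it $X=i$ and $X'=j$. It lies in a fixed bounded set and has volume $h_j-h_i$, so its probability is at least $k(h_j-h_i)$. Each $h_i$ differs from the largest or the smallest component by at least half the range, and those two differ by the whole range. So the graph is again connected.

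\emph{Step 2: one period.} Let $g(X)$ and $g'(X')$ have mean zero and variance one. The largest and smallest values of $g$ differ by at least 2, and the corresponding vertices are joined by a path of at most $2J+1$ edges. Hence $\EE(g(X)-g'(X'))^2\geq4\delta/(2J+1)$. So the correlation between any functions of $X$ and $X'$ is at most $\varrho\equiv1-2\delta/(2J+1)$. For nonnegative $g,g'$, the Cauchy--Schwarz inequality in $\R^2$ gives
\begin{equation}\label{cs}
\EE[g(X)g'(X')]\leq\big((\EE g)^2+\varrho\Var g\big)^{1/2}\big((\EE g')^2+\varrho\Var g'\big)^{1/2}.
\end{equation}
Normalize $\max g=1$, and write $\|g\|_q=(\EE g^q)^{1/q}$. For $1\leq q\leq2$,
\[
\frac{d}{dq}\|g\|_q^2=\frac{2}{q^2}\frac{\|g\|_q^2}{\EE g^q}\,\EE\Big[g^q\log\frac{g^q}{\EE g^q}\Big]\leq\frac2{q^2}\frac{\Var(g^q)}{\EE g^q}\leq\frac{2\Var g}{m}.
\]
Here we used $\|g\|_q^2\leq\EE g^q$, $\log s\leq s-1$, $\Var(g^q)\leq q^2\Var g$ and $\EE g^q\geq m$. Take $q=2-m(1-\varrho)/2$ and integrate from $q$ to 2. This gives
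\[
(\EE g)^2+\varrho\Var g=\|g\|_2^2-(1-\varrho)\Var g\leq\|g\|_q^2.
\]
With (\ref{cs}), $\EE[g(X)g'(X')]\leq\|g\|_q\|g'\|_q$. The exponent $q$ is the same for all periods and all pasts, and $2/q\geq1+k\rho$.

\emph{Step 3: all periods.} The conditional distribution of $Y_t(v)$ depends only on the past of $Y(v)$, and similarly for $v'$. Apply Step 2 in period $T$, then in period $T-1$ to the resulting conditional norms, and so on. This gives
\[
\EE[g(Y(v))g'(Y(v'))]\leq\|g(Y(v))\|_q\|g'(Y(v'))\|_q
\]
for all nonnegative functions $g,g'$ of the paths. Take both to be the indicator of $\A$.\qed

\section{Proof of Lemma \ref{l:common}}

Take $\Pi=\Pi_0$ in the definition of $P$, and abbreviate $\PP[Y\in\A\mid Z=z]$ to $\PP(\A)$. The case $\A=\J^T$ is trivial.

Given $v$, the logarithm of the ratio of true to candidate transition probabilities is at most $M_1\epsilon$ in absolute value, for a constant $M_1$. Its conditional mean under the candidate is nonpositive, by Jensen's inequality. Put $\sigma\equiv M_1\epsilon\sqrt T$, which tends to zero. Hoeffding's lemma, applied period by period, bounds the $q$th moment of the likelihood ratio by $e^{q^2\sigma^2/2}$. H\"older's inequality then gives, for every event $\mathcal B$ and every $q\geq1$,
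\begin{equation}\label{holder}
P_0(\mathcal B)\leq e^{q\sigma^2/2}P(\mathcal B)^{1-1/q},\qquad P(\mathcal B)\leq e^{q\sigma^2/2}P_0(\mathcal B)^{1-1/q},
\end{equation}
the second by symmetry.

Let $\eta\equiv(8M_1)^{-2}$, and let $k_1$ be a constant for which both parts of Lemma \ref{l:cap} hold. Choose $s_0\geq e^2$ with $k_1\sqrt{s_0}\geq1/\omega$ and $e^{-k_1s_0/2}\leq\omega/2$. Write $P(\A)=e^{-s}$. Since $P(\A)\geq T^{-M_1}P_0(\A)$, we have $s\leq2\eta T$ for large $T$. There are three cases.

\emph{Case 1: $P(\A)\leq e^{-s_0}$.} Taking $q=\sqrt{2s}/\sigma$ in (\ref{holder}) gives $P_0(\A)\leq e^{\sigma\sqrt{2s}}P(\A)$. The inequality $\sigma\sqrt{2s}\leq\frac12\log s$ holds at $s=2\eta T$ for large $T$, because its left side is then $\frac14\log T$. As $(\log s)/\sqrt s$ decreases on $[e^2,\infty)$, it holds throughout $[s_0,2\eta T]$. By (\ref{comp}) and Lemma \ref{l:cap}(a),
\[
\PP(\A)\leq\omega^{-1}\sqrt s\,P(\A)\leq k_1s^dP(\A)\leq Q(\A).
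\]

\emph{Case 2: $P(\A^c)\leq e^{-s_0}$.} Use the second inequality in (\ref{holder}), with $q/(q-1)=1+k_1/2$. For large $T$ it gives $P_0(\A^c)\geq\frac12P(\A^c)^{1+k_1/2}$. By (\ref{comp}) and Lemma \ref{l:cap}(b),
\[
\PP(\A^c)\geq\tfrac\omega2P(\A^c)^{1+k_1/2}\geq P(\A^c)^{1+k_1}\geq1-Q(\A).
\]

\emph{Case 3: $P(\A)$ and $P(\A^c)$ both exceed $e^{-s_0}$.} By (\ref{holder}), $P_0(\A)$ and $P_0(\A^c)$ both exceed a constant $p_1>0$. We show that, under the true structure, a bounded number of random fixed effects suffices to produce $\A$ with room to spare. We then transfer this to the candidate structure.

Let $Y^0(v)$ and $\alpha^0(v)$ denote $Y(v)$ and $\alpha(v)$ under $(\theta^0,F)$. Let $N\equiv\Pi_0\{v:Y^0(v)\in\A\}$, which is a function of $U$. By Restriction 3,
\[
\PP(\A)\leq\EE\min\{N/\omega,\ 1-\omega(1-N)\}.
\]
Fix $n$ with $(1-\omega/4)^{n-1}\leq\omega/2$. If $N\geq\omega/4$ then $(1-N)^n\leq\frac\omega2(1-N)$. If $N\leq\omega/4$ then concavity gives $1-(1-N)^n\geq2N/\omega$. Therefore
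\begin{equation}\label{slack}
\EE[1-(1-N)^n]\geq\PP(\A)+\tfrac\omega2\EE[N(1-N)].
\end{equation}

The last term is bounded away from zero. To see this write $\alpha=\alpha^0(v)$, $\alpha'=\alpha^0(v')$ and $\varsigma=k\rho(c-c')\leq1$. By Lemma \ref{l:pair} and the weighted arithmetic--geometric mean inequality, the probability that exactly one of $Y^0(v)$ and $Y^0(v')$ lies in $\A$ is at least
\[
\alpha+\alpha'-2(\alpha\alpha')^{(1+\varsigma)/2}\geq\varsigma(\alpha+\alpha'-2\alpha\alpha').
\]
Integrating, for any $\rho_1\in(0,1)$,
\[
\EE[N(1-N)]\geq\iint\varsigma\,\alpha(1-\alpha')\,d\Pi_0\,d\Pi_0\geq k\rho_1(p_1^2-K\rho_1^d).
\]
A small fixed $\rho_1$ makes this a positive constant.

Let $V_1,\dots,V_n$ be independent draws from $\Pi_0$, independent of $U$. The left side of (\ref{slack}) is the probability that $Y^0(V_i)\in\A$ for some $i$. The corresponding probability under the candidate is at most $Q(\A)$. So it is enough to show that the total variation distance between the distributions of $(Y^0(V_i))_{i\leq n}$ and $(Y(V_i))_{i\leq n}$ tends to zero, along any sequence of histories and local pairs.

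Given $V_i=(c_i,y_{0i})$ for all $i$, each of these is a Markov chain on $\J^n$. Its transition probabilities are the probabilities of the polyhedra
\[
\bigcap_{i\leq n}\big(\E_{j_i}-z_t\beta-\gamma_{x_i}-c_i\big).
\]
Whether such a polyhedron has nonempty interior does not depend on $z_t\beta$. For almost every $(c_1,\dots,c_n)$ it also does not depend on $\theta$ in a neighbourhood of $\theta^0$. In case (O) this is because it is determined by the order of the points $\tau_j-\gamma_{x_i}-c_i$, which are almost surely distinct at $\theta^0$. In case (M) it is determined by whether $(c_i+\gamma_{x_i})_{i\leq n}$ lies in a certain fixed convex set, and the boundary of a convex set has measure zero.

Fix such $(c_1,\dots,c_n)$. For large $T$, each transition probability is either zero in both chains or bounded away from zero in both, uniformly over $z_t\in\Z$. Corresponding probabilities differ by $O(\epsilon)$, since the faces of the polyhedra move by $O(\epsilon)$ and $|\tilde f/f-1|\leq M\epsilon$. Each step therefore contributes $O(\epsilon^2)$ to the Kullback--Leibler divergence between the chains. The total is $O(T\epsilon^2)$, which tends to zero. Pinsker's inequality and bounded convergence over $(V_1,\dots,V_n)$ complete the proof.\qed

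\end{document}
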